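# Optimal Approximate Lipschitz Testing over Product Distributions and its Application to Privacy Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A θ-approximate Lipschitz tester accepts every Lipschitz function of $d$ coordinates and rejects, with high probability, every function that is ε-far from θ-Lipschitz. Dixit, Jha and Thakurta built such a tester for product distributions on the hypercube and used it to test generalized differential privacy. The best known bound, due to Chakrabarty, Dixit, Jha and Seshadhri, is $O(d/\epsilon)$ queries. It is optimal for $\theta=1$, but it does not decrease with θ.

We determine the query complexity for every $\theta\ge1$, up to logarithmic factors: it is $\tilde\Theta((1+d/\theta^2)/\epsilon)$. Our tester has one-sided error and works for any unknown product distribution over any finite alphabets. Its main component is an algorithmic form of the bounded differences inequality, which turns an unusually large deviation into an explicit violation using polylogarithmically many queries.

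We also show that the privacy testing problem of Dixit, Jha and Thakurta has query complexity $\tilde\Theta(|\Gamma|(1+d/\theta^2)/\beta)$. Here Γ is the output set and β is the probability of the exceptional data sets. The previous bound was $\tilde O(|\Gamma|^2d/\beta)$.

## 1 Introduction

Suppose that a curator holds the records of $d$ people and is asked to run an outside party's program $\mathcal A$ on them. The author of the program claims that it is α-differentially private. The curator would like to check this on synthetic data first. She may be content to certify the weaker level αθ, but she wants to turn the program away only when she has proof that the claim is false. We ask how many queries this check needs, and how much the slack θ saves.

**Privacy testing.** Dixit, Jha and Thakurta [DJT12] formalized this problem. They observed that $\mathcal A$ is α-differentially private exactly when the log-probability of each output, divided by α, is a Lipschitz function of the data. A θ-approximate Lipschitz tester therefore certifies privacy at level αθ outside a set of unlikely data sets.

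**Approximate Lipschitz testing.** The known testers for the hypercube change one record at a time, and need about $d$ trials to find a single faulty coordinate. We resample nearly $\theta^2$ records at once. A Lipschitz function then typically moves by less than θ, so a jump of size θ is still visible.

Such a jump is not yet proof, because a Lipschitz function *can* move by $\theta^2$ when $\theta^2$ records change. Checking all the intermediate steps would cost nearly $\theta^2$ queries, which cancels the gain as θ approaches $\sqrt d$. We show that polylogarithmically many further queries suffice.

### 1.1 Related Work

Lipschitz testing was introduced by Jha and Raskhodnikova [JR11]. For product distributions on $\{0,1\}^d$, the $(1+\delta)$-approximate tester of [DJT12] makes
$$O\Big(\frac{d\min\{d,ImD(f)\}}{\delta(\epsilon-d^2\delta)}\Big)$$
queries, where $ImD(f)=\max f-\min f$; see also [DJRT13]. Chakrabarty and Seshadhri [CS13] obtained $O(d/\epsilon)$ for the uniform distribution. Chakrabarty, Dixit, Jha and Seshadhri [CDJS15] extended this to all product distributions and proved an $\Omega(d)$ lower bound for $\theta=1$. We know of no earlier bound that improves as θ grows.

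Gilbert and McMillan [GM18] test privacy from samples of the output. That model is weaker than the probability oracle used in [DJT12] and here.

Our proofs use several earlier ideas.

- Lemma 4.3 is the analogue, for blocks of coordinates, of the dimension reduction theorem of [CDJS15]. Its proof repairs one direction at a time, as in [JR11, DJT12], and uses an argument of Crandall and Tartar [CT80]. For $L_1$ dimension reduction, see [BRY14, Dix14].
- Concentration of Lipschitz functions [McD89] was used for tolerant testing in [LLRV25].
- Claim 4.6 combines time reversal, in the manner of Carne [Car85] and Lyons and Zheng [LZ88], with self-normalization for symmetric variables [dlP99].
- The ratio $d/\theta^2$ is familiar from estimating $\ell_\infty$ distance in data streams [SS02, BJKS04]. Our main lower bound reduces from that problem by the method of Blais, Brody and Matulef [BBM12].

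### 1.2 Our Contributions

- **A Lipschitz tester that is sublinear in the dimension.** We give a one-sided θ-approximate tester with $\tilde O((1+d/\theta^2)/\epsilon)$ queries (Theorem 4.1). For example, $\theta=d^{1/4}$ needs $\tilde O(\sqrt d/\epsilon)$ queries, and $\theta=\sqrt d$ needs $\tilde O(1/\epsilon)$.
- **A faster privacy tester.** We obtain the guarantee of [DJT12, Theorem 3.1] with $\tilde O(|\Gamma|(1+d/\theta^2)/\beta)$ queries (Theorem 3.1). The factor $\theta^2$ comes from the new Lipschitz tester. The saving of a factor $|\Gamma|$ is elementary, and comes from choosing outputs at random.
- **Matching lower bounds.** Both results are optimal up to logarithmic factors, even among adaptive testers with two-sided error (Theorem 5.1). For constant θ the bound $O(d/\epsilon)$ cannot be improved.
- **Adaptivity is necessary.** Nonadaptive one-sided testers have complexity $\Theta(d/(\theta\epsilon))$ in the range of Theorem 5.1(c).

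### 1.3 Organization of the paper

Section 2 contains the definitions. Section 3 derives the privacy tester from the Lipschitz tester, which is built in Section 4. Section 5 proves the lower bounds, and Section 6 lists open problems.

## 2 Preliminaries

Data sets are points of $\mathcal T=\Sigma_1\times\dots\times\Sigma_d$, where each $\Sigma_i$ is finite, and $d_H$ is the Hamming distance. Testers receive independent samples from a product distribution Π on $\mathcal T$. They need not know Π unless we say so. We write $t_+=\max\{t,0\}$. The notations $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $d/\epsilon$, or in $d|\Gamma|/\beta$ for privacy testing.

### 2.1 Differential Privacy and Generalized Differential Privacy

Let $\mathcal A$ be a randomized algorithm from $\mathcal T$ to a finite set Γ, and put $P_o(x)=\Pr[\mathcal A(x)=o]$. A *probability query* $(x,o)$ returns $P_o(x)$.

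**Definition 2.1** ([DMNS06, BBGLT11, DJT12])**.** The algorithm $\mathcal A$ is *$(\alpha,\gamma,\beta)$-generalized differentially private* (GDP) if there is a set $W$ with $\Pi(W)\le\beta$ such that
$$\Pr[\mathcal A(x)\in S]\le e^\alpha\Pr[\mathcal A(y)\in S]+\gamma$$
for all $S\subseteq\Gamma$ and all $x,y\notin W$ with $d_H(x,y)=1$. It is *α-differentially private* if this holds with $\gamma=0$ and $W=\emptyset$.

### 2.2 Lipschitz Property Testing

Let $\mathrm{Lip}_\theta$ be the set of functions $f:\mathcal T\to\mathbb R$ with $|f(x)-f(y)|\le\theta\, d_H(x,y)$ for all $x,y$. Functions in $\mathrm{Lip}_1$ are called *Lipschitz*. A pair $x,y$ is *violated* if $|f(x)-f(y)|>d_H(x,y)$. For a class $\mathcal C$ of functions, put
$$\mathrm{dist}(f,\mathcal C)=\min_{g\in\mathcal C}\ \Pr_{x\sim\Pi}[f(x)\ne g(x)].$$

**Definition 2.2.** A *θ-approximate Lipschitz tester* always accepts a Lipschitz function, and rejects with probability at least $2/3$ when $\mathrm{dist}(f,\mathrm{Lip}_\theta)>\epsilon$. A *two-sided* tester may also err on Lipschitz functions with probability $1/3$.

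A function that is θ-Lipschitz on a subset $U$ extends to $\mathcal T$ by $x\mapsto\min_{y\in U}(f(y)+\theta d_H(x,y))$. So this definition agrees with that of [DJT12], which is phrased in terms of an exceptional set.

For $B\subseteq[d]$, a *$B$-line* is the set obtained by fixing all coordinates outside $B$. A *random $B$-pair* $(x,y)$ consists of $x\sim\Pi$ and a copy $y$ of $x$ whose coordinates in $B$ are resampled. Given their line, $x$ and $y$ are independent and identically distributed. Two samples from Π suffice to generate such a pair.

## 3 Test for Generalized Differential Privacy

**Theorem 3.1** (Privacy testing)**.** Let $\theta\ge1$, $\alpha>0$ and $\beta,\gamma\in(0,1/2]$. There is a tester $\mathcal A_{test}$ that makes
$$\tilde O\Big(\frac{|\Gamma|}{\beta}\Big(1+\frac d{\theta^2}\Big)\Big)\cdot\log\frac1\gamma$$
probability queries and has the following guarantees.

- **(soundness)** If it outputs NO, then $\mathcal A$ is not α-differentially private.
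- **(completeness)** If $\mathcal A$ is not $(\alpha\theta,0,\beta)$-GDP, then it outputs NO with probability at least $1-\gamma$.

### 3.1 The tester

Following [DJT12], put $\lambda_o(x)=\frac1\alpha\ln P_o(x)$ when $P_o(x)>0$. When $P_o(x)=0$, put $\lambda_o(x)=-L$, where $-L$ lies more than $\theta d$ below all the values just defined. The algorithms of Theorem 4.1 only compare differences of values with thresholds of size at most $\theta d$. They can therefore be run without knowing $L$.

> **Algorithm 1: $\mathcal A_{test}$**
> 1. Run the algorithm of Theorem 4.1 on the family $(\lambda_o)_{o\in\Gamma}$ with $\epsilon=\beta/|\Gamma|$. Use part (a) if $\theta\ge2$ and part (c) otherwise. Make $\lceil\ln(1/\gamma)\rceil$ independent runs.
> 2. Output NO if a violated pair is found, and YES otherwise.

The query bound follows from Theorem 4.1. The next two claims complete the proof of Theorem 3.1.

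**Claim 3.2** (Soundness)**.** If $\mathcal A$ is α-differentially private, the output is always YES.

*Proof.* Each $P_o$ is either positive everywhere or zero everywhere. In both cases $\lambda_o$ is Lipschitz, so it has no violated pair. ∎

**Claim 3.3** (Completeness)**.** If $\mathcal A$ is not $(\alpha\theta,0,\beta)$-GDP, the output is NO with probability at least $1-\gamma$.

*Proof.* Let $W_o$ be the set on which $\lambda_o$ differs from a nearest θ-Lipschitz function, and let $W=\bigcup_oW_o$. For $x,y\notin W$ and every $o$ we have $|\lambda_o(x)-\lambda_o(y)|\le\theta d_H(x,y)$. By the choice of $L$, the numbers $P_o(x)$ and $P_o(y)$ are both zero or both positive. Hence $P_o(x)\le e^{\alpha\theta d_H(x,y)}P_o(y)$.

Since $\mathcal A$ is not GDP, it follows that $\sum_o\Pi(W_o)\ge\Pi(W)>\beta$. The average distance of the family from $\mathrm{Lip}_\theta$ thus exceeds ε, and each run finds a violated pair with probability at least $2/3$. ∎

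### 3.2 Application to ensuring privacy

The mechanism of [DJT12] runs the tester, outputs $\mathcal A(x)$ on YES, and outputs FAILURE on NO. It inherits the new query bound.

**Corollary 3.4.** With Algorithm 1 as its tester, this mechanism is $(\alpha\theta,\gamma,\beta)$-GDP. If $\mathcal A$ is α-differentially private, it always outputs $\mathcal A(x)$.

*Proof.* The tester's answer is independent of $x$. If $\mathcal A$ is $(\alpha\theta,0,\beta)$-GDP, so is its mixture with a constant output. Otherwise the output is FAILURE with probability at least $1-\gamma$ on every input, so any two output distributions are within total variation distance γ. The second statement is Claim 3.2. ∎

## 4 Lipschitz Property Testing over Product Domains

We state the main theorem for a family of functions, as Section 3 requires. For a single function it gives a θ-approximate tester, which rejects exactly when a violated pair is found. Throughout this section,
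$$\Lambda=4\ln(10d/\epsilon).$$

**Theorem 4.1.** Let $\theta\ge1$ and $\epsilon\in(0,1)$. Suppose we have oracle access to a finite family of functions $f_o:\mathcal T\to\mathbb R$ for which the average of $\mathrm{dist}(f_o,\mathrm{Lip}_\theta)$ exceeds ε. A violated pair of some $f_o$ can be found with probability at least $2/3$ using

- **(a)** $O\big(\frac1\epsilon\big(1+\frac{d\Lambda}{\theta^2}\big)+\Lambda^6\big)$ adaptive queries, if $\theta\ge2$;
- **(b)** $O\big(\frac1\epsilon\big(1+\frac d\theta\big)\big)$ nonadaptive queries, if $\theta\ge2$ or $\mathcal T=\{0,1\}^d$;
- **(c)** $O(d\Lambda/\epsilon)$ nonadaptive queries, in all cases.

In particular, $\tilde O((1+d/\theta^2)/\epsilon)$ queries always suffice.

For $\Pi=Ber(p_1)\times\dots\times Ber(p_d)$, put $\Delta=\sum_i\min\{p_i,1-p_i\}$. When the $p_i$ are known, [CDJS15, Theorem 1.3] gives a one-sided 1-approximate tester with $O(\Delta/\epsilon)$ queries. This finer bound improves in the same way.

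**Corollary 4.2.** If the $p_i$ are known, there is a θ-approximate tester with $\tilde O((1+\Delta/\theta^2)/\epsilon)$ queries.

The proofs rest on two lemmas. The first shows that a function far from $\mathrm{Lip}_\theta$ often jumps when a block is resampled. The *oscillation* of a function on a set is its maximum there minus its minimum.

**Lemma 4.3.** Let $B_1,\dots,B_m$ partition $[d]$, and let $b>0$. Let $\mathcal C_j$ be the class of functions with oscillation at most $b$ on every $B_j$-line. Then
$$\mathrm{dist}(f,\mathrm{Lip}_b)\le4\sum_{j=1}^m\mathrm{dist}(f,\mathcal C_j).$$

The second turns a jump into a violated pair. It makes no assumption on $f$.

**Lemma 4.4.** Let $k=2^h$ with $h\ge1$, and let $|B|\le k$. There is a randomized procedure Locate, making $O(h^4\Lambda^2)$ queries, such that for every $f:\mathcal T\to\mathbb R$ and a random $B$-pair $(x,y)$,
$$\Pr\Big[\,|f(x)-f(y)|>4\sqrt{k\Lambda}\ \text{ and Locate}(f,x,y)\text{ finds no violated pair}\Big]\le3kh\,e^{-\Lambda}.$$

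The lemmas are proved in Sections 4.2 and 4.3.

### 4.1 Lipschitz tester

> **Algorithm 2: Lipschitz tester with block size $k\le d$**
> 1. Put $\rho=\max\{1,\theta/2\}$. Partition $[d]$ into $m=\lceil d/k\rceil$ blocks $B_j$ of size at most $k$.
> 2. Perform $N=\lceil32m/\epsilon\rceil$ independent rounds. In each, choose $o$ and $j$ uniformly, draw a random $B_j$-pair $(x,y)$, and query $f_o(x)$ and $f_o(y)$. Call the round *suspicious* if $|f_o(x)-f_o(y)|>\rho$.
> 3. Take the first suspicious round, if there is one. If its pair is violated, return it. Otherwise run Locate$(f_o,x,y)$.

*Proof of Theorem 4.1.* We first show that, for $\theta\ge2$ and every $f$,
$$\mathrm{dist}(f,\mathrm{Lip}_\theta)\le8\sum_{j=1}^m\ \Pr_{B_j\text{-pair}}\big[|f(x)-f(y)|>\rho\big].\tag{1}$$
On each $B_j$-line, take a median $c$ of $f$ and clip $f$ to $[c-\rho,c+\rho]$. The result lies in $\mathcal C_j$ for $b=\theta$. If the value at $x$ was changed, then an independent $y$ on the line satisfies $|f(x)-f(y)|>\rho$ with probability at least $1/2$. So $\mathrm{dist}(f,\mathcal C_j)$ is at most twice the $j$th probability, and Lemma 4.3 gives (1).

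Inequality (1) also holds on the hypercube when $\theta<2$ and $k=1$. A violated line whose points have conditional masses $p$ and $1-p$ can be repaired at cost $\min\{p,1-p\}\le2p(1-p)$. The right side is the probability that a random pair on this line is violated. Now apply Lemma 4.3 with $b=1$.

By (1), each round is suspicious with probability at least $\epsilon/(8m)$. Hence some round is suspicious except with probability $e^{-4}$.

*Part (b).* Take $k=\min\{d,\lfloor\rho\rfloor\}$. Then $d_H(x,y)\le\rho$, so every suspicious pair is violated. The algorithm makes $2N$ nonadaptive queries.

*Part (a).* If $\min\{d,\theta^2/(64\Lambda)\}<2$, part (b) already gives the bound. Otherwise let $k=2^h$ be the largest power of two not exceeding this minimum. Then $\rho\ge4\sqrt{k\Lambda}$, $m=O(1+d\Lambda/\theta^2)$ and $h\le\Lambda$. Locate runs at most once, which gives the query bound.

For the analysis, imagine running Locate in every round. We have $Nk\le66d/\epsilon$ and $h\le d$. By Lemma 4.4, the probability that Locate fails in some suspicious round is at most
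$$3Nkh\,e^{-\Lambda}\le\frac{198d^2}{\epsilon}\Big(\frac{\epsilon}{10d}\Big)^4<0.02.$$
The total failure probability is below $0.04$.

*Part (c).* We use a form of Levin's work investment strategy (see [BRY14]). Choose $o$ and $i\in[d]$ uniformly, and choose an $\{i\}$-line according to Π. Let η be the distance of $f_o$, restricted to this line, from having oscillation at most 1. Lemma 4.3 gives $\mathbb E\eta>\epsilon/(4d)$.

If $\eta>0$, let $t$ be the least value with $\Pr[f_o\le t]\ge\eta/2$ on the line. Clipping to $[t,t+1]$ must change mass at least η, so $\Pr[f_o>t+1]\ge\eta/2$. A point of the first kind and a point of the second kind form a violated pair. Thus $4/\eta$ or more samples from the line contain a violated pair with probability at least $1-2e^{-2}>1/2$.

Put $N'=\lceil80d/\epsilon\rceil$. In round $s=1,\dots,N'$, choose a fresh $o$, $i$ and line, and query $\lceil N'/s\rceil$ samples from the line. This takes $O(N'\log N')$ queries. The success probabilities of the rounds sum to at least
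$$\tfrac12\sum_{s}\Pr[\eta\ge4s/N']=\tfrac12\,\mathbb E\lfloor N'\eta/4\rfloor\ge2.$$
The rounds are independent, so all of them fail with probability at most $e^{-2}$. ∎

*Proof of Corollary 4.2.* Put $s=\lceil2\Lambda\rceil$. If $\theta<2s$, use the tester of [CDJS15].

Otherwise, split the coordinates greedily into $D\le\min\{d,2\Delta+1\}$ groups, each with $\sum\min\{p_i,1-p_i\}\le1$. Regard each group as one coordinate, and let $d'\le d_H$ be the resulting Hamming distance. If $f$ is ε-far from $\mathrm{Lip}_\theta$, then $f/s$ is ε-far from $(\theta/s)$-Lipschitz with respect to $d'$. Run part (a) on $f/s$ with factor $\theta/s$, and reject if it returns a pair that is violated for $f$.

Two independent samples differ in $s$ or more positions of a given group with probability at most $2^s/s!\le e^{-\Lambda}$. The probability that this happens for some round and some group is at most $33d^2e^{-\Lambda}/\epsilon<0.01$.

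Suppose it does not happen. The returned points $u,v$ take each coordinate from $x$ or from $y$, where $(x,y)$ is the pair of one round (see Section 4.3). Hence $|f(u)-f(v)|>s\,d'(u,v)\ge d_H(u,v)$, and the tester rejects. ∎

### 4.2 Repair Operator and Proof of Lemma 4.3

Let φ be a function on a finite probability space. The function
$$H_\varphi(t)=\mathbb E(t-\varphi)_+-\mathbb E(\varphi-t-b)_+$$
is continuous and nondecreasing, and tends to $\pm\infty$ as $t\to\pm\infty$. Let $t(\varphi)$ be its least zero. The *repair operator* $R$ clips φ to the interval $[t(\varphi),t(\varphi)+b]$. We write $\|\varphi\|=\mathbb E|\varphi|$.

**Claim 4.5.** The repair operator has the following properties.

1. $\mathbb ER\varphi=\mathbb E\varphi$.
2. If $\varphi\le\varphi'+c$ pointwise for a constant $c$, then $R\varphi\le R\varphi'+c$ pointwise.
3. $\|R\varphi-R\varphi'\|\le\|\varphi-\varphi'\|$.
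4. If φ has oscillation at most $b$, then $R\varphi=\varphi$ almost surely.

*Proof.* With $t=t(\varphi)$ we have $R\varphi=\varphi+(t-\varphi)_+-(\varphi-t-b)_+$. This gives item 1.

The operator $R$ commutes with adding constants. If $\varphi\le\varphi'$, then $H_\varphi\ge H_{\varphi'}$, so $t(\varphi)\le t(\varphi')$ and $R\varphi\le R\varphi'$. This gives item 2.

Item 3 is the argument of [CT80]. By items 1 and 2,
$$\mathbb E(R\varphi-R\varphi')_+\le\mathbb E\big[R(\max\{\varphi,\varphi'\})-R\varphi'\big]=\mathbb E(\varphi-\varphi')_+ .$$
Add the same inequality with φ and $\varphi'$ exchanged.

For item 4, note that $H_\varphi(\min\varphi)=0$, so $t(\varphi)\le\min\varphi$. The first term of $H_\varphi(t(\varphi))$ therefore vanishes, and hence so does the second. ∎

*Proof of Lemma 4.3.* Put $\mathcal C=\bigcap_j\mathcal C_j$. Changing one block at a time shows that $\mathcal C\subseteq\mathrm{Lip}_b$. Write $\mathrm{dist}_1$ for distance in the norm $\|\cdot\|$ under Π. We prove an inequality for $\mathrm{dist}_1$ and then transfer it to $\mathrm{dist}$.

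Let $R_j$ apply $R$ on every $B_j$-line. It maps every function into $\mathcal C_j$. It also preserves $\mathcal C_i$ for $i\ne j$. To see this, take two $B_j$-lines that differ only in $B_i$. They carry the same distribution because Π is a product, so item 2 applies with $c=b$.

Hence $R_m\cdots R_1f\in\mathcal C$. Telescoping and item 3 give
$$\|f-R_m\cdots R_1f\|\le\sum_j\|R_m\cdots R_{j+1}f-R_m\cdots R_{j+1}R_jf\|\le\sum_j\|f-R_jf\|.$$
By items 3 and 4, $\|f-R_jf\|\le2\|f-g\|$ for every $g\in\mathcal C_j$. So for every $f$,
$$\mathrm{dist}_1(f,\mathcal C)\le2\sum_j\mathrm{dist}_1(f,\mathcal C_j).\tag{2}$$

Now choose $g\in\mathcal C$ minimizing $\|f-g\|$. This is a linear program, so a minimizer exists. For $s>0$, let $f_s$ be $f$ clipped pointwise to $[g-s,g+s]$. Then $|f-g|=|f-f_s|+|f_s-g|$ pointwise. For every $g'\in\mathcal C$ it follows that
$$\|f_s-g'\|\ge\|f-g'\|-\|f-f_s\|\ge\|f_s-g\|.$$
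Thus $\mathrm{dist}_1(f_s,\mathcal C)=\mathbb E\min\{|f-g|,s\}$.

Let $g_j\in\mathcal C_j$ attain $\mathrm{dist}(f,\mathcal C_j)$, and clip it to $[g-s,g+s]$. The result is still in $\mathcal C_j$, because this class is closed under maxima, minima and adding constants. It equals $f_s$ wherever $g_j=f$, and is within $2s$ of $f_s$ elsewhere. Applying (2) to $f_s$ therefore gives
$$\mathbb E\min\{|f-g|,s\}\le4s\sum_j\mathrm{dist}(f,\mathcal C_j).$$
Divide by $s$ and let $s\to0$. The left side tends to $\Pr[f\ne g]$. ∎

### 4.3 Locating a Violation and Proof of Lemma 4.4

Pad $B$ to exactly $k$ coordinates, using dummy coordinates with one-letter alphabets. Place the coordinates at the leaves of a complete binary tree, and identify each node with its set of leaves. At each internal node, toss an independent fair coin to decide which child comes first. This orders $B$ so that every node is an interval.

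Walk from $x$ to $y$ by replacing coordinates in this order. For a node $J$, let $J^-$ and $J^+$ be the points just before and just after the coordinates of $J$ are replaced. Put
$$D_J=f(J^+)-f(J^-).$$
Computing $D_J$ takes two queries. If $J$ has children $J'$ and $J''$, then $D_J=D_{J'}+D_{J''}$. Set
$$\tau=4\sqrt\Lambda,\qquad q=\frac1{432\,h^2\Lambda}.$$

An internal node $J$ is *hot* if $|D_J|>\tau\sqrt{|J|}$. A leaf $J$ is *hot* if $|D_J|>1$. The first condition in Lemma 4.4 says that the root is hot, and a hot leaf gives a violated pair.

> **Algorithm 3: Locate**
> 1. Toss the coins, and let $I$ be the root.
> 2. At every level below $I$, examine $\lceil\Lambda/q\rceil$ independent uniformly random descendants of $I$.
> 3. If none is hot, give up. Otherwise replace $I$ by a hot one.
> 4. If $I$ is a leaf, return $(I^-,I^+)$. Otherwise go to Step 2.

There are at most $h$ iterations, so Locate makes $O(h^2\Lambda/q)=O(h^4\Lambda^2)$ queries.

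Call a hot internal node *stuck* if, at every level below it, less than a $q$ fraction of its descendants are hot. We will show that there is unlikely to be any stuck node. For this purpose define $\psi_J=0$ if $J$ is hot and $\psi_J=D_J$ otherwise, and put
$$\xi_J=\begin{cases}\psi_J-\psi_{J'}-\psi_{J''}&\text{if $J$ has children $J',J''$,}\\ \psi_J&\text{if $J$ is a leaf.}\end{cases}$$
For an internal node, $\xi_J=0$ unless $J$ or one of its children is hot. The next claim shows that the $\xi_J$ on one level cancel as if they had independent signs.

**Claim 4.6.** Fix a node $I$ with $|I|=2^a$, and let $1\le r\le a$. Let $X_r$ and $V_r$ be the sums of $\xi_J$ and of $\xi_J^2$ over the $2^r$ descendants $J$ lying $r$ levels below $I$. Then for every real ζ,
$$\mathbb E\exp(\zeta X_r-\zeta^2V_r)\le1 .$$

*Proof.* Condition on the coordinates of $x$ and $y$ outside $I$, and on the coins of all nodes above the level in question. This fixes the order $J_1,\dots,J_{2^r}$ of the descendants.

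Put $Z_0=I^-$ and $Z_t=J_t^+$. Then $Z_0$ has the product distribution on a fixed $I$-line, and $Z_t$ is obtained from $Z_{t-1}$ by freshly resampling the coordinates in $J_t$. Moreover $\xi_{J_t}=\xi_t(Z_{t-1},Z_t,c_t)$ for a fixed function $\xi_t$, where $c_t\in\{0,1\}$ is the coin of $J_t$. For leaves, let $c_t$ be an unused fair coin.

Walking from $z'$ to $z$ with the two children in the opposite order visits the same middle point as walking from $z$ to $z'$. All the differences change sign, and the same nodes are hot. Hence
$$\xi_t(z',z,1-c)=-\xi_t(z,z',c).$$
This holds for leaves as well. So if $z,z'$ are independent samples from one $J_t$-line and $c$ is a fair coin, then $\xi=\xi_t(z,z',c)$ has a symmetric distribution. Since $\cosh u\le e^{u^2/2}$, on every such line
$$\mathbb E\,e^{2\zeta\xi-2\zeta^2\xi^2}=\mathbb E\big[\cosh(2\zeta\xi)\,e^{-2\zeta^2\xi^2}\big]\le1.\tag{3}$$

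For a function φ on the $I$-line, define
$$(K_t\varphi)(z)=\mathbb E\big[e^{\zeta\xi-\zeta^2\xi^2}\varphi(z')\bigm|z\big],$$
where $z'$ is $z$ with the coordinates in $J_t$ resampled. By Cauchy–Schwarz,
$$(K_t\varphi)(z)^2\le\mathbb E\big[e^{2\zeta\xi-2\zeta^2\xi^2}\bigm|z\big]\cdot\mathbb E\big[\varphi(z')^2\bigm|z\big].$$
The second factor is constant on each $J_t$-line, and by (3) the first factor averages to at most 1 there. Thus $\|K_t\varphi\|_2\le\|\varphi\|_2$.

By the Markov property, the conditional expectation of $\exp(\zeta X_r-\zeta^2V_r)$ equals $\mathbb E\big[(K_1\cdots K_{2^r}\mathbf 1)(Z_0)\big]$. This is at most $\|\mathbf 1\|_2=1$. ∎

**Claim 4.7.** Each internal node is stuck with probability at most $2he^{-\Lambda}$.

*Proof.* Let $I$ have children $I',I''$ and size $n=2^a$. For any fixed $v>0$, apply Markov's inequality to Claim 4.6 with $\zeta=\pm\sqrt{\Lambda/v}$. This gives
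$$\Pr\big[\,|X_r|>2\sqrt{v\Lambda}\ \text{ and }\ V_r\le v\,\big]\le2e^{-\Lambda}.\tag{4}$$
Put $v_a=n$, and put $v_r=27q\tau^2n$ for $1\le r<a$. We show that if $I$ is stuck, then the event in (4) occurs for some $r$ with $v=v_r$. A union bound over $r$ then proves the claim.

Suppose $I$ is stuck. Every leaf has $|\xi_J|\le1$, so $V_a\le v_a$. For $r<a$, at most $q2^r+q2^{r+1}=3q2^r$ nodes on level $r$ have $\xi_J\ne0$. Each of them has $|\xi_J|\le3\tau\sqrt{n2^{-r}}$. Hence $V_r\le v_r$.

Neither child of $I$ is hot, because $q\le1/2$. The definition of ξ therefore telescopes to
$$\sum_{r=1}^aX_r=\psi_{I'}+\psi_{I''}=D_I .$$
If none of the events in (4) occurred, we would have
$$|D_I|\le2\sqrt{n\Lambda}+(a-1)\cdot2\sqrt{27q\tau^2n\Lambda}=\frac{\tau\sqrt n}{2}+(a-1)\frac{\tau\sqrt n}{2h}\le\tau\sqrt n .$$
This is impossible, because $I$ is hot. ∎

*Proof of Lemma 4.4.* By Claim 4.7, some node is stuck with probability at most $2khe^{-\Lambda}$. Suppose the root is hot and no node is stuck. In every iteration, some level below $I$ then has at least a $q$ fraction of hot descendants. Step 2 misses them with probability at most $(1-q)^{\Lambda/q}\le e^{-\Lambda}$. So Locate reaches a hot leaf except with probability $he^{-\Lambda}$. The two failure probabilities sum to at most $3khe^{-\Lambda}$. ∎

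**Remark.** A Lipschitz function has no hot leaf, so a minimal hot node would be stuck. For such a function, Claim 4.7 shows that some round in part (a) is suspicious with probability below $0.02$. Rejecting on any suspicious round therefore gives a nonadaptive two-sided tester with $O((1+d\Lambda/\theta^2)/\epsilon)$ queries.

## 5 Optimality of the Lipschitz and Privacy Testers

The table compares query bounds on $\{0,1\}^d$ for constant failure probability. The earlier privacy bounds come from the reduction of [DJT12], which tests each of the $|\Gamma|$ outputs with proximity parameter $\beta/|\Gamma|$.

| Reference | Distribution | Factor | Lipschitz tester | Privacy tester |
|---|---|---|---|---|
| [CS13] | uniform | 1 | $O(d/\epsilon)$ | $\tilde O(\lvert\Gamma\rvert^2d/\beta)$ |
| [CDJS15] | product | 1 | $O(d/\epsilon)$ | $\tilde O(\lvert\Gamma\rvert^2d/\beta)$ |
| **This work** | product | any $\theta\ge1$ | $\tilde\Theta((1+d/\theta^2)/\epsilon)$ | $\tilde\Theta(\lvert\Gamma\rvert(1+d/\theta^2)/\beta)$ |

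**Theorem 5.1.** There is an absolute constant $C$ such that the following holds. Let Π be uniform on $\{0,1\}^d$, let $\theta\ge1$, and let $2^{-d}\le\epsilon\le1/32$. Call $d$ *large* if $d\ge C\theta^2\log^3(1/\epsilon)$.

- **(a)** Every θ-approximate Lipschitz tester, even an adaptive two-sided one, makes $\Omega(1/\epsilon)$ queries. For large $d$ it makes $\Omega\big(\frac{d}{\epsilon\theta^2\log(2\theta)}\big)$ queries.
- **(b)** Let $\alpha>0$ and $|\Gamma|\ge2$. The bounds in (a), multiplied by $|\Gamma|$, hold for the number of probability queries needed to distinguish α-differentially private algorithms from those that are not $(\alpha\theta,0,\epsilon)$-GDP, with error at most $1/3$.
- **(c)** For large $d$, every nonadaptive one-sided θ-approximate tester makes $\Omega(d/(\theta\epsilon))$ queries.

When $d$ is not large, $d/\theta^2=O(\log^3(1/\epsilon))$. So (a) and (b) match our upper bounds up to logarithmic factors for every θ.

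We use the following result.

**Theorem 5.2** (Bar-Yossef, Jayram, Kumar and Sivakumar [BJKS04])**.** Let $M\ge2$. Alice holds $a\in\{0,\dots,M\}^{n'}$ and Bob holds $b\in\{0,\dots,M\}^{n'}$. Every bounded-error randomized protocol that distinguishes $\|a-b\|_\infty\le1$ from $\|a-b\|_\infty\ge M$ communicates $\Omega(n'/M^2)$ bits.

Put $M=4\lceil\theta\rceil$, and let $K=2^\ell$ satisfy $1/(32\epsilon)<K\le1/(16\epsilon)$. Call a function *bad* if it changes by more than θ along each of more than $\epsilon2^d$ vertex-disjoint hypercube edges. A bad function has distance more than ε from $\mathrm{Lip}_\theta$.

For large $d$ we need $K$ well-separated cells. Write a point as $(u,z)$, where $u$ consists of ℓ groups of $n_0=\lfloor d/(2\ell)\rfloor$ bits and $z$ consists of the remaining $n\ge d/2$ bits. For $\kappa\in\{\pm1\}^\ell$, let $C_\kappa$ be the set of $u$ such that
$$\kappa_t\cdot(\text{Hamming weight of group }t-n_0/2)\ge M\quad\text{for all }t.$$

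Distinct cells are at distance at least $2M$. Hence the neighborhoods $U_\kappa=\{u:d_H(u,C_\kappa)<M\}$ are disjoint. A group has weight at distance less than $M$ from $n_0/2$ with probability at most $2M/\sqrt{n_0}$. This is at most $1/(2\ell)$ when $C$ is large enough. So each cell has measure at least $2^{-\ell}(1-\frac1{2\ell})^\ell\ge1/(2K)$.

**Claim 5.3.** Suppose that a $Q$-query algorithm, given $f_1,\dots,f_G:\{0,1\}^d\to[0,M]$, distinguishes "all are Lipschitz" from "some function is bad" with error at most $1/3$. Then $Q=\Omega(GK)$. For large $d$, also $Q=\Omega(GKd/(M^2\log M))$.

*Proof.* For the first bound, choose a random $o\in[G]$ and a random setting of the first $\ell<d$ bits. Let $f_o(x)=2\theta x_d$ on that subcube, and let all other values in the family be zero. Then $f_o$ is bad. The algorithm distinguishes this family from the zero family with advantage at most $Q/(GK)$.

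For the second bound, take an instance of Theorem 5.2 with $n'=GKn$. Split $a-b$ into vectors $c^{o,\kappa}\in\mathbb Z^n$. Let $w(t)$ be the distance from $t$ to the nearest multiple of $2M$. For each shift $s\in\{0,M/2\}$, define the family
$$f^s_o(u,z)=\max_\kappa\ \min\Big\{w\big(s+\langle c^{o,\kappa},z\rangle\big),\ \big(M-d_H(u,C_\kappa)\big)_+\Big\}.$$

If $\|a-b\|_\infty\le1$, every $f_o^s$ is built from Lipschitz functions by maxima and minima, and so is Lipschitz.

Suppose instead that $|c_i^{o,\kappa}|=M$ for some $o,\kappa,i$. On $C_\kappa\times\{0,1\}^n$ we have $f_o^s=w(s+t)$, where $t=\langle c^{o,\kappa},z\rangle$. Flipping $z_i$ changes this value by $|M-2w(s+t)|$. For every $t$,
$$|M-2w(t)|+|M-2w(t+M/2)|=M .$$
So for one of the two shifts, at least half of the direction-$i$ edges in this cell change by at least $M/2>\theta$. These edges are disjoint, and there are at least $2^d/(8K)\ge2\epsilon2^d$ of them. That function is bad.

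Alice and Bob run the algorithm a constant number of times on each of the two families, using shared coins. A query at $(u,z)$ involves at most one κ, namely the one with $u\in U_\kappa$. They answer it by exchanging their two inner products with $z$ modulo $2M$. This solves the instance with $O(Q\log M)$ bits.

Put $Y=n'/M^2$. By Newman's theorem [New91], making the coins private costs $O(\log(n'M))=O(\log Y+\log M)$ further bits. Since $Q\ge1$, Theorem 5.2 gives $Q\log M=\Omega(Y)$. ∎

*Proof of Theorem 5.1.* Part (a) is Claim 5.3 with $G=1$.

For part (b), let $G=\lfloor|\Gamma|/2\rfloor$. Given $f_1,\dots,f_G$, define an algorithm with outputs $(o,\pm)$ by
$$P_{o,+}(x)=\frac{r_o(x)}G,\qquad P_{o,-}(x)=\frac{1-r_o(x)}G,\qquad r_o(x)=\tfrac12e^{\alpha(f_o(x)-M)}.$$
One query to the family answers a probability query.

Since $r_o\le1/2$, both $\ln r_o$ and $\ln(1-r_o)$ have derivative at most α in absolute value as functions of $f_o$. So the algorithm is α-differentially private when all the $f_o$ are Lipschitz. If some $f_o$ is bad, an exceptional set $W$ for privacy level αθ must meet each of more than $\epsilon2^d$ disjoint edges. The algorithm is then not $(\alpha\theta,0,\epsilon)$-GDP. Now apply Claim 5.3.

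For part (c), we adapt a counting argument from monotonicity testing (cf. [BCGM12]). For each of the $Kn$ choices of $(\kappa,i)$, the function
$$f(u,z)=\min\{2\theta z_i,\ (M-d_H(u,C_\kappa))_+\}$$
is bad. By the extension formula in Section 2.2, a one-sided tester can reject only if it queries a violated pair.

The points of a violated pair differ in $z_i$, since $f$ is Lipschitz once $z_i$ is fixed. Let $(u,z)$ be the point with the larger value. The distance between the two points is less than $f(u,z)\le\min\{2\theta,M-d_H(u,C_\kappa)\}$. So both points lie in $U_\kappa\times\{0,1\}^n$.

Fix a set of $Q$ queries. Within each set $U_\kappa\times\{0,1\}^n$, join the queries at distance less than $2\theta$ and take a spanning forest. If the queries contain a violated pair for $(\kappa,i)$, then some edge of the forest for κ changes $z_i$. The forests have at most $Q$ edges in total, and each edge changes fewer than $2\theta$ coordinates. So at most $2\theta Q$ choices of $(\kappa,i)$ are detected. Averaging over the tester's randomness gives $2\theta Q\ge\frac23Kn$. ∎

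## 6 Discussions and Open Problems

**Privacy.** Theorems 3.1 and 5.1 settle, up to logarithmic factors, the cost of certifying generalized differential privacy from probability queries under product distributions. It would be useful to know whether slack in the privacy level gives a similar saving when the tester can only sample outputs, as in [GM18].

**Lipschitz testing.** Apart from the additive cost of Locate, our upper and lower bounds for large $d$ differ by a factor $O(\log(d/\epsilon)\log(2\theta))$. We do not know the exact complexity. Our results also concern the Hamming metric, which is the one relevant to replacing a record. The dependence on θ for hypergrids with the $\ell_1$ metric remains open.
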